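# Approximate Feedback Equilibria of Deterministic Multistage Games: Generic Existence in Mixed Strategies and a Criterion for Linear Games

Claude

*Autonomous unpublished manuscript*

Deterministic N-player nonzero-sum games are studied on a finite horizon. The costs are continuous, and the control regions are compact, state-dependent and have dense sets of strictly feasible points. Feedback ε-equilibria in mixed strategies are shown to exist for every ε > 0 if the dynamics are smooth and the opponents of each player influence the next state to some finite order. Almost every polynomial perturbation, of a specified form, of given smooth dynamics has this property. No noise, public signal or memory is used.

Some condition on the dynamics is necessary. A two-player, three-stage game with linear dynamics, linear constraints and quadratic costs, convex in the state and the player's own control, has no mixed feedback ε-equilibrium for small ε. For linear games with polyhedral constraints in which somebody moves the state at every stage, existence is guaranteed for all continuous costs exactly when, the final stage apart, a stage with several such players is never followed by a stage with only one.

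## 1. INTRODUCTION

Doležal [1] derived necessary conditions for equilibria of multistage games with state-dependent regions of admissible controls. His closed-loop strategies depend only on the stage and the current state. The existence of an equilibrium is a hypothesis of his theorems, and mixed strategies are set aside. The usual way to construct such equilibria is backward induction, which leads to the feedback, or Markov perfect, equilibrium [2], [3]. Constrained games are treated in this way in [4] and [5]. It is noted in [5] that even local pure equilibria may be lost, because the cost-to-go need not be convex.

In a continuous static game, mixing removes this difficulty. In a multistage game there is a second one. The equilibrium cost-to-go may be discontinuous under every selection of equilibria, so that the preceding stage is a discontinuous game. We therefore ask whether backward induction can be carried out at all, if mixed strategies and an arbitrarily small error are allowed.

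For stochastic games there are existence theorems of Rieder [6], Whitt [7] and Nowak [8]. The most general result on approximate equilibria known to us, due to Saldi, Arslan and Yüksel [9], assumes setwise continuous transition probabilities. A deterministic transition is setwise continuous only if it is locally constant, so the games of [1] are not covered. Harris, Reny and Robson [10] admit deterministic transitions, but use memory and public signals. They also show that exact subgame-perfect equilibria may fail to exist without such signals. Levy's deterministic counterexample [11] has an infinite horizon.

We prove three results, under the regularity assumption of Section 3.

- Mixed feedback ε-equilibria exist for all continuous costs if the dynamics are smooth and, at every stage but the last, the opponents of each player influence the next state to finite order (Theorem 1). This condition is generic (Proposition 1).
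- They can fail to exist in a two-player linear game with quadratic costs and linear state-dependent constraints, and for all nearby costs (Theorem 2).
- For linear games with polyhedral constraints, let $\nu_k\ge1$ be the number of players who move the state at stage $k$. Theorem 3 determines exactly which sequences $(\nu_k)$ guarantee existence.

Several ideas are borrowed. Convexification by a public lottery comes from [10] and [12], continuous approximate selections from [13], and lotteries controlled jointly by the players from [14]. The replacement of a lottery by fine detail of the state appears, for exogenous noise, in [15] and [16]. Here one function of the state must act as a lottery after every preceding state and every unilateral deviation. The counterexample uses a timing game in the spirit of Sion and Wolfe [17], and lets the players evaluate clipped affine functions, as in [18].

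Section 2 collects the tools and Section 3 formulates the problem. Sections 4–6 contain the three theorems, and Section 7 relates them to the games of [1].

## 2. BASIC CONCEPTS AND AUXILIARY RESULTS

**Definition 1.** Consider a static game with bounded Borel costs. An N-tuple of independent mixed strategies is an *ε-equilibrium* if no player can lower his expected cost by more than ε through a unilateral change.

The following known results are used.

**(A)** A game with compact metric strategy sets and continuous costs has a mixed equilibrium [19].

**(B)** Let $S$ be a function of finitely many independent random variables, and let a change of the $c$-th variable change $S$ by at most $b_c$. Then $\mathsf P(S\ge \mathsf ES+t)\le\exp(-2t^2/\sum b_c^2)$ for $t>0$ [20].

**(C)** Write $\langle s\rangle=\min(1,\max(0,s))$, componentwise for vectors. Linear combinations of functions $\langle\ell(x)\rangle$, with $\ell$ affine, are uniformly dense among the continuous functions on a compact box [21].

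**(D)** Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic. A set-valued map with nonempty values and semialgebraic graph has a semialgebraic selection [22].

We shall also need one particular static game. For $S\in[-1,1]$ and $z\in[0,1]^2$, put $S_1=S$, $S_2=-S$ and, with $j=3-i$,

$$
\begin{aligned}
R_i(S,z)={}&2z_1z_2S_i+(1-z_1)(1-z_2)S_i+2(1-z_i)z_j\max(0,-S_i)\\
&+200(-1)^i(z_1-\tfrac23)(z_2-\tfrac23).
\end{aligned}\tag{2.1}
$$

**Lemma 1.** Let player $i=1,2$ choose $(t_i,z_i)\in[0,1]^2$ and maximize $R_i(\operatorname{sgn}(t_1-t_2),z)$, where $\operatorname{sgn}0=0$. This game has no ε-equilibrium with $\varepsilon<1/36$.

*Proof.* Suppose that it has one. Put $\alpha_i=\mathsf Ez_i$ and $\beta_i=1-\alpha_i$. The first line of (2.1) has modulus at most 2, so the two payoffs add up to at most 4. By a choice of $z_i\in\{1/3,1\}$, player $i$ obtains at least $\frac{200}3|\alpha_j-\frac23|-2$. Hence $\frac{200}3\sum_j|\alpha_j-\frac23|\le10$, and so

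$$\alpha_i\ge\beta_i\ge1/6 .$$

Put $a_i=\mathsf E[z_i1_{t_i<1}]$ and $b_i=\mathsf E[(1-z_i)1_{t_i=1}]$. Only the third term of (2.1) survives in the sum of the payoffs. This sum is therefore at most $\sum_i2(\beta_i-b_i)\alpha_j$.

Let player $i$ deviate to $(1,1)$ with probability $\alpha_i$ and to $(\tau,0)$ with probability $\beta_i$. The expectation of the second line of (2.1) is unchanged. As $\tau\uparrow1$, that of the first line tends to

$$2\alpha_ia_j+\beta_i(\beta_j-2b_j+2\alpha_j-2a_j).$$

The limiting gains of the two players thus add up to at least

$$2\beta_1\beta_2+2\sum_i(\alpha_i-\beta_i)(a_j+b_j)\ge1/18>2\varepsilon .$$

This is a contradiction. ∎

## 3. FORMULATION OF THE PROBLEM

There are $N\ge2$ players and $K$ stages. With $u_k=(u_k^1,\dots,u_k^N)$, the system, the constraints and the costs are

$$x_{k+1}=f_k(x_k,u_k),\qquad x_0\in X_0,\tag{3.1}$$

$$u_k^i\in U_k^i(x_k)=\{u^i\mid q_k^i(x_k,u^i)\le0\},\tag{3.2}$$

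$$J_i=\sum_{k=0}^{K-1}h_k^i(x_k,u_k).\tag{3.3}$$

States and controls lie in Euclidean spaces whose positive dimensions may depend on $k$. Vector inequalities are componentwise. A terminal cost is included in $h_{K-1}^i$, so $f_{K-1}$ plays no further role. The controls of the opponents of player $i$ are denoted by $u^{-i}$. The admissible pairs and the reachable states are

$$D_k=\{(x,u)\mid x\in X_k,\ u^i\in U_k^i(x)\text{ for all }i\},\qquad X_{k+1}=f_k(D_k).$$

**Assumption 1.** The set $X_0$ is compact, and $f_k,q_k^i,h_k^i$ are continuous. For $x\in X_k$ the sets $U_k^i(x)$ are nonempty and uniformly bounded, and $U_k^i(x)$ is the closure of $\{u^i\mid q_k^i(x,u^i)<0\}$.

By induction, all $D_k$ and $X_k$ are then compact.

**Definition 2.** A *mixed closed-loop strategy* of player $i$ is a sequence of Borel maps $\varphi_k^i$ which assign to $x\in X_k$ a probability measure on $U_k^i(x)$. Given the state, the players draw their controls independently of each other and of the past.

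**Definition 3.** An N-tuple $\varphi$ of such strategies is a *feedback ε-equilibrium* if, for every $k$ and $x\in X_k$, no player can lower his expected cost from $(k,x)$ onward by more than ε through a unilateral change of strategy.

Pure strategies are a special case. A feedback ε-equilibrium is, in particular, an ε-equilibrium on the mixed closed-loop class for every $x_0\in X_0$.

**Lemma 2.** Let $V_k:X_k\to\mathbb R^N$ be bounded Borel functions with $V_K=0$, and put

$$T_k^i(x,u^i)=\int\big[h_k^i(x,u)+V_{k+1}^i(f_k(x,u))\big]\,\varphi_k^{-i}(x)(du^{-i}).$$

Suppose that for all $i$, $k$, $x\in X_k$ and $u^i\in U_k^i(x)$,

$$T_k^i(x,u^i)\ge V_k^i(x)-\delta,\qquad \int T_k^i(x,\cdot)\,d\varphi_k^i(x)\le V_k^i(x)+\delta.\tag{3.4}$$

Then $\varphi$ is a feedback $2K\delta$-equilibrium.

*Proof.* By backward induction, every strategy of player $i$, even one with memory, costs at least $V_k^i(x)-(K-k)\delta$ from $(k,x)$. The strategy $\varphi^i$ costs at most $V_k^i(x)+(K-k)\delta$. ∎

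## 4. EXISTENCE OF APPROXIMATE FEEDBACK EQUILIBRIA

**Definition 4.** Stage $k$ is *shared* if $f_k$ is of class $C^\infty$ and the following holds. For every $i$ and every $(x,u)\in D_k$, some partial derivative of $f_k$ of positive order, taken with respect to components of $u^{-i}$ only, is nonzero at $(x,u)$.

No rank or controllability condition is involved. The influence of the opponents may be arbitrarily weak and confined to one coordinate of the state.

**Theorem 1.** Let Assumption 1 hold and let the stages $0,\dots,K-2$ be shared. Then a mixed feedback ε-equilibrium exists for every $\varepsilon>0$. It can be chosen so that each $\varphi_k^i$ takes finitely many values, all with bounded densities.

The proof rests on two lemmas. The first shows that a player cannot concentrate the next state when his opponents randomize with bounded densities.

**Lemma 3.** Let Assumption 1 hold and let stage $k$ be shared. There are $C,\gamma>0$ such that, for all $i$, $x\in X_k$, $u^i\in U_k^i(x)$ and every coordinate cube $Q$ of side $r\le1$,

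$$\operatorname{Leb}\{u^{-i}\mid (x,u)\in D_k,\ f_k(x,u)\in Q\}\le Cr^\gamma .$$

*Proof.* We recall the standard sublevel estimate. Let $|F^{(d)}|\ge c>0$ on an interval, where $d\ge1$, and let the set $\{|F-y|\le r\}$ in that interval have measure $m>0$. This set contains $d+1$ points at mutual distances at least $m/(d+1)$. The divided difference of $F-y$ at these points has modulus at least $c/d!$ and at most $(d+1)r((d+1)/m)^d$. Hence $m\le C_d(r/c)^{1/d}$.

Fix $i$. At each point of $D_k$ there are a component $F$ of $f_k$, an order $d\ge1$ and a unit vector $e$ in the space of $u^{-i}$ such that $\partial_e^dF\ne0$. This holds because a nonzero homogeneous polynomial does not vanish on the whole unit sphere. The derivative stays away from zero on a ball around the point. Cover $D_k$ by finitely many such balls, apply the estimate on lines parallel to $e$ in each ball, and use Fubini's theorem. ∎

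The second lemma replaces a lottery by a deterministic function of the state. Call a family $(\mu_\tau)_{\tau\in T}$ of probability measures on a compact set $X\subset\mathbb R^n$ *regular* if:

1. $T$ is a bounded subset of a Euclidean space;
2. $\mu_\tau$ is the law of $\Phi(\tau,w)$, where $w$ has a fixed law and $\Phi$ is Lipschitz in $\tau$, uniformly in $w$;
3. there are $C,\gamma>0$ with $\mu_\tau(Q)\le Cr^\gamma$ for all $\tau$ and all coordinate cubes $Q$ of side $r\le1$.

**Lemma 4.** Let $(\lambda_l)$ be a finite continuous partition of unity on $X$, let $G_l:X\to\mathbb R^N$ be continuous, and put $W=\sum\lambda_lG_l$. Given finitely many regular families and $\delta>0$, there is a Borel function $\iota$ on $X$ such that $\lambda_{\iota(y)}(y)>0$ for all $y$ and

$$\Big|\int\big[G^i_{\iota(y)}(y)-W^i(y)\big]\,\mu_\tau(dy)\Big|\le\delta\tag{4.1}$$

for every $i$ and every measure in these families.

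*Proof.* For $\omega\in\mathbb R$ with fractional part $\{\omega\}$, let $l(y,\omega)$ be the index $l$ with

$$\sum_{j<l}\lambda_j(y)\le\{\omega\}<\sum_{j\le l}\lambda_j(y).$$

Let $F(y,\omega)$ be any of the $2N$ functions $\pm[G^i_{l(y,\omega)}(y)-W^i(y)]$. It is bounded, and $\int_0^1F(y,\omega)\,d\omega=0$. Put

$$F_M(y,\omega)=\sup_{y'\in X,\ \omega'\in\mathbb R}\big[F(y',\omega')-M|y-y'|-M|\omega-\omega'|\big].$$

This function is Lipschitz and 1-periodic in $\omega$, and $F\le F_M\le\sup F$. As $M\to\infty$ it decreases to $F$ at every continuity point of $F$. For each $y$, the point $(y,\omega)$ is a continuity point for all but finitely many $\omega\in[0,1]$. So the continuous functions $y\mapsto\int_0^1F_M\,d\omega$ decrease to zero. By Dini's theorem we can fix $M$ so that they are at most $\delta/3$ on $X$.

Take a grid of closed cubes of small side $r$. For each cube $c$ which meets $X$, put

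$$\psi_c(y)=\max\big(0,\,1-\operatorname{dist}_\infty(y,c)/r\big).$$

This function equals 1 on $c$ and vanishes outside the concentric cube $c^*$ of side $3r$. Each point lies in at most $4^n$ of the cubes $c^*$. With independent $\xi_c$, uniform on $[0,1]$, define

$$Z(y)=\sum_c\xi_c\psi_c(y),\qquad S(\tau)=\int F_M(y,Z(y))\,\mu_\tau(dy).$$

For each $y\in X$ one of the coefficients $\psi_c(y)$ equals 1. Hence $Z(y)$ is uniform modulo 1, and $\mathsf ES(\tau)\le\delta/3$.

A change of $\xi_c$ changes $S(\tau)$ by at most $2\|F\|_\infty\mu_\tau(c^*)$. Moreover,

$$\sum_c\mu_\tau(c^*)^2\le4^nC(3r)^\gamma .$$

By (B), $\mathsf P(S(\tau)>2\delta/3)\le\exp(-c_0r^{-\gamma})$, where $c_0>0$ is independent of $r$ and $\tau$.

Each parameter set has an $r^2$-net whose size is bounded by a power of $1/r$. For small $r$ there is therefore one realization of $(\xi_c)$ with $S\le2\delta/3$ on all the nets, for all $2N$ functions $F$. For every realization, $Z$ has Lipschitz constant $O(1/r)$, and by property 2 so has $S$. Thus $S(\tau)\le2\delta/3+O(r)\le\delta$ for all $\tau$, if $r$ is small.

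Fix this realization and put $\iota(y)=l(y,Z(y))$. Since $F\le F_M$ for both signs, (4.1) follows. ∎

*Proof of Theorem 1.* Fix $\delta>0$.

*Step 1: continuous averaged costs.* We construct continuous functions $W_k:X_k\to\mathbb R^N$ backward from $W_K=0$. Given $W_{k+1}$, put $G_k=h_k+W_{k+1}\circ f_k$ on $D_k$ and extend it continuously to the whole space.

For $\bar x\in X_k$, the static game with costs $G_k(\bar x,\cdot)$ has a mixed equilibrium by (A). By Assumption 1, each of its components is a weak limit of finite mixtures of uniform distributions on closed balls contained in $\{q_k^i(\bar x,\cdot)<0\}$. So there is a $\delta/2$-equilibrium $\sigma$ made of such mixtures.

For $x\in X_k$ near $\bar x$, this $\sigma$ is still admissible. It is also a $\delta$-equilibrium there. Indeed, $U_k^i$ has a compact graph, so the cost of a best reply to $\sigma^{-i}$ is lower semicontinuous in $x$.

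Consequently $X_k$ is covered by finitely many open balls $O_{kl}$, each with a profile $\sigma_{kl}$ which is an admissible $\delta$-equilibrium for all $x\in O_{kl}\cap X_k$. Take a continuous partition of unity $(\lambda_{kl})_l$ subordinate to this cover and put

$$G_{kl}(x)=\int G_k(x,u)\,\sigma_{kl}(du),\qquad W_k=\sum_l\lambda_{kl}G_{kl}.$$

*Step 2: removal of the lottery.* Let $1\le k\le K-1$. For each player $i$ and each index $l$ of stage $k-1$, consider the parameters

$$\tau=(x,u^i),\qquad x\in O_{k-1,l}\cap X_{k-1},\quad u^i\in U_{k-1}^i(x).$$

Let $\mu_\tau$ be the law of $f_{k-1}(x,u)$ when $u^{-i}$ has the law $\sigma_{k-1,l}^{-i}$. These are finitely many families of measures on $X_k$. They are regular by Lemma 3, since the densities are bounded and $f_{k-1}$ is smooth.

Lemma 4, applied to $\lambda_{kl}$ and $G_{kl}$, gives a function $\iota_k$. Let $\iota_0(x)$ be the least $l$ with $x\in O_{0l}$. Define

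$$\varphi_k(x)=\sigma_{k,\iota_k(x)},\qquad V_k(x)=G_{k,\iota_k(x)}(x).\tag{4.2}$$

By (4.1), for every admissible $u^i$,

$$\Big|T_k^i(x,u^i)-\int G_k^i(x,u)\,\varphi_k^{-i}(x)(du^{-i})\Big|\le\delta .$$

For $k=K-1$ the difference is zero. Since $\varphi_k(x)$ is a $\delta$-equilibrium for $G_k(x,\cdot)$ with costs $V_k(x)$, condition (3.4) holds with $2\delta$. Take $\delta=\varepsilon/(4K)$ and apply Lemma 2. ∎

The hypothesis on the dynamics is generic in the following sense.

**Proposition 1.** Let $f_k$ be of class $C^\infty$ on the space $\mathbb R^d$ of the variables $(x,u)$. Let $s$ and $t$ be the first components of $u^1$ and $u^2$. Add $\sum_{j=1}^{d+1}(a_js^j+b_jt^j)$ to the first component of $f_k$. For Lebesgue almost every $(a,b)$, the derivative condition of Definition 4 then holds at every point of $\mathbb R^d$.

*Proof.* Suppose that the derivatives of the perturbed component with respect to $s$, of orders $1,\dots,d+1$, all vanish at $(x,u)$. This is a triangular linear system for $a$ with diagonal entries $j!$. It determines $a$ as a smooth function of $(x,u)$. The image of a smooth map $\mathbb R^d\to\mathbb R^{d+1}$ is a null set. The same argument applies to $t$ and $b$. Every player has player 1 or player 2 among his opponents. ∎

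Dynamics perturbed in this way at each stage admit feedback ε-equilibria for all costs, regions and initial sets satisfying Assumption 1.

## 5. A LINEAR GAME WITH QUADRATIC COSTS AND NO APPROXIMATE FEEDBACK EQUILIBRIUM

**Definition 5.** A game satisfying Assumption 1 is *linear* if $X_0$ is a convex polytope, the functions $q_k^i$ are affine, and

$$f_k(x,u)=A_kx+\sum_{j=1}^NB_k^ju^j+e_k .$$

It has *convex quadratic costs* if each $h_k^i$ is a polynomial of degree at most two which is convex in $(x,u^i)$ for fixed $u^{-i}$.

**Theorem 2.** There are a linear game with convex quadratic costs, with $N=2$ and $K=3$, and a number $\varepsilon>0$, such that the game has no mixed feedback ε-equilibrium. If each stage cost is changed by at most $\varepsilon/12$ on $D_k$, there is still no feedback $\varepsilon/2$-equilibrium. In particular, the convexity can be made strict.

The last stage will force a jump in the cost-to-go, whatever equilibria are selected. The middle stage reads two such jumps through prices, and combines them into the function sgn, including its value at zero. The first stage is then the game of Lemma 1. In this section we use payoffs, the negatives of the costs.

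### Construction

Put $\eta=10^{-4}$ and $L=1/\eta$.

*Stage 0.* The state is $x_0=(a,\theta)$, where

$$a\in[-1,4]^3,\qquad \theta\in\Theta=[\tfrac13,\tfrac23]^2\times[-1,1].$$

Player $i$ chooses $(t_i,z_i)\in[0,1]^2$, and the payoffs are zero. With $r=t_1-t_2$, the next state is

$$x_1=(y,\theta,z),\qquad y=(a_1+r,\ a_2+r,\ a_3-r).$$

*Stage 1.* For $(p,\theta,z)\in[0,2]^2\times\Theta\times[0,1]^2$, define

$$H_j=\langle\tfrac12+10(p_j-\theta_j)\rangle,\qquad \Psi_i(p,\theta,z)=R_i\big(H_1-\tfrac12+\theta_3(H_2-\tfrac12),\,z\big).$$

These functions are continuous. By (C), there are an integer $m$, an affine map $\ell$ into $\mathbb R^m$, and vectors $c_1,c_2\in\mathbb R^m$ with

$$|c_i\cdot\langle\ell(p,\theta,z)\rangle-\Psi_i(p,\theta,z)|\le\eta.\tag{5.1}$$

Player 1 chooses $\xi\in[0,1]^m$ and $w\in\mathbb R^2$ subject to

$$w\ge0,\qquad w_1\le L+y_1,\qquad w_2\le L+y_2,\qquad w_2\le L+y_3 .$$

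Player 2 chooses $\xi'\in[0,1]^m$ and $p\in[0,2]^2$. With $e=(\frac13,\frac13)$, the payoffs are

$$
\begin{aligned}
&-p\cdot w/L+c_1\cdot\xi'-\kappa|\xi-\ell(p,\theta,z)|^2&&\text{for player 1},\\
&p\cdot(w/L-e)+c_2\cdot\xi-\kappa|\xi'-\xi|^2&&\text{for player 2}.
\end{aligned}
$$

The next state is the scalar $Y=w_1-w_2$.

*Stage 2.* Player 1 chooses $\zeta\in[0,1]^2$ and player 2 chooses $v\in[0,1]$. The payoffs are

$$
\begin{aligned}
&v-\kappa\big|\zeta-(2v+Y-L-1,\ 2v-Y-L-1)\big|^2&&\text{for player 1},\\
&-\kappa(v-\zeta_1-\zeta_2)^2&&\text{for player 2}.
\end{aligned}
$$

Choose $\kappa>0$ so that each of the four terms containing $\kappa$ has modulus at most $\eta$ on the admissible pairs. Then choose $\varepsilon\in(0,\eta]$ so that $\rho=\sqrt{\varepsilon/\kappa}$ satisfies

$$3\rho\le\eta,\qquad 2\rho|c_i|\le\eta\quad(i=1,2).$$

All control regions are boxes with dense sets of strictly feasible points. The game is linear and has convex quadratic costs.

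### Proof of Theorem 2

Suppose that a feedback ε-equilibrium exists. A bar denotes the mean of a control at the state under consideration.

We use one observation repeatedly. Let a block $b$ of a player's control range over a unit cube, have no effect on the next state, and enter his payoff only through $-\kappa|b-b'|^2$. Suppose that $b'$ depends only on the state and the opponent's control. Replacing $b$ by the constant $\langle\bar b'\rangle$ gains at least $\kappa\,\mathsf E|b-\langle\bar b'\rangle|^2$, by independence and the projection inequality. Therefore

$$|\bar b-\langle\bar b'\rangle|\le\rho.\tag{5.2}$$

*Step 1: the last stage.* Put $s=|Y|-L$. Apply (5.2) to $\zeta$ and $v$. At least one of the two numbers $2\bar v\pm Y-L-1$ is negative, so

$$|\bar v(Y)-\langle2\bar v(Y)+s-1\rangle|\le3\rho\le\eta .$$

It follows that

$$
\begin{aligned}
&\bar v(Y)\le\eta&&\text{if }s\le-1,\\
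&\bar v(Y)\ge1-\eta&&\text{if }s\ge2,\\
&|\bar v(Y)-(1-s)|\le\eta&&\text{if }\eta<\bar v(Y)<1-\eta.
\end{aligned}\tag{5.3}
$$

The expected payoffs at $Y$ lie within $\eta$ of $\bar v(Y)$ and $0$, respectively.

*Step 2: two thresholds.* Every $Y$ with $|Y|\le L+3$ is reachable. For $s\in[-2,3]$ put

$$M_1(s)=\sup_{0\le Y\le L+s}\bar v(Y),\qquad M_2(s)=\sup_{0\le Y\le L+s}\bar v(-Y).$$

These functions are nondecreasing. We claim that for each $j$ there is $\theta_j\in\{\frac13,\frac23\}$ with

$$|M_j(s)-\theta_j|\ge0.1\quad\text{for all }s\in[-2,3].\tag{5.4}$$

Take $j=1$; the other case is symmetric. If the claim fails, there are $s$ with $|M_1(s)-\frac13|<0.1$, a point $Y\in[0,L+s]$ with $|\bar v(Y)-\frac13|<0.1$, and a point $Y'\ge0$ with $|\bar v(Y')-\frac23|<0.1$. The third line of (5.3) gives $Y'-L<\frac12<Y-L$. Then $M_1(s)\ge\bar v(Y')>\frac12$, a contradiction.

Fix these $\theta_1,\theta_2$. By monotonicity and (5.3), the set $\{s\mid M_j(s)>\theta_j\}$ is either $[s_j^*,3]$ or $(s_j^*,3]$, with $s_j^*\in[-1,2]$. We call the threshold *closed* or *open* accordingly.

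*Step 3: the prices.* Consider a state $x_1$ for which $s_1=y_1$ and $s_2=\min(y_2,y_3)$ lie in $[-2,3]$. Put

$$M=(M_1(s_1),M_2(s_2)),\qquad d=M-\bar p,$$

$$P_1=\mathsf E\,\bar v(w_1-w_2)-\bar p\cdot\bar w/L,\qquad P_2=\bar p\cdot(\bar w/L-e).$$

A change of $w$ alone cannot raise $P_1$ by more than $\varepsilon+\eta\le2\eta$. A change of $p$ alone cannot raise $P_2$ by more than $\eta$.

Player 1 may take $w=0$. He may also approach either supremum $M_j(s_j)$ with the other component of $w$ equal to zero. Since $w_j/L\le1+3\eta$ and $\bar p_j\le2$, this gives

$$P_1\ge\max(0,d_1,d_2)-8\eta.\tag{5.5}$$

On the other hand, every admissible $w$ satisfies

$$\bar v(w_1-w_2)\le M\cdot w/L+\eta .$$

For $|w_1-w_2|\le L-1$ this follows from (5.3). If $w_1-w_2>L-1$, then $w_1/L\ge1-\eta$ and $\bar v(w_1-w_2)\le M_1(s_1)\le1$. The remaining case is symmetric.

Hence $P_1\le d\cdot\bar w/L+\eta$. The deviation $p=M$ gives $d\cdot(\bar w/L-e)\le\eta$, so

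$$P_1\le(d_1+d_2)/3+2\eta.\tag{5.6}$$

The maximum of the three numbers $0,d_1,d_2$ exceeds their mean by at least a third of their range. Thus (5.5) and (5.6) yield

$$|d_j|\le30\eta,\qquad |P_1|\le22\eta.\tag{5.7}$$

The deviations $p=0$ and $p=\frac32\bar p$ are admissible, the second because $\bar p_j\le1+30\eta$. They give $|P_2|\le2\eta$.

By (5.2), both $\bar\xi$ and $\bar\xi'$ lie within $2\rho$ of $\langle\ell(\bar p,\theta,z)\rangle$. By (5.1), the terms $c_1\cdot\bar\xi'$ and $c_2\cdot\bar\xi$ therefore lie within $2\eta$ of $\Psi_1(\bar p,\theta,z)$ and $\Psi_2(\bar p,\theta,z)$, respectively. The terms containing $\kappa$ contribute at most $2\eta$ for each player. Altogether,

$$\big|\text{expected payoff of player }i\text{ from }x_1-\Psi_i(\bar p,\theta,z)\big|\le30\eta.\tag{5.8}$$

*Step 4: the initial state.* Take $\theta_1,\theta_2$ from Step 2 and $a_1=s_1^*$. By (5.4) and (5.7), the value of $H_j$ at $\bar p$ is exactly 1 if $M_j(s_j)>\theta_j$, and exactly 0 otherwise. There are two cases.

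If one threshold is closed and the other open, take $(a_2,a_3,\theta_3)=(s_2^*,4,1)$. Then $s_j=s_j^*+r$ for both $j$. One of $H_1,H_2$ equals $1_{r\ge0}$ and the other equals $1_{r>0}$. Hence $H_1+H_2-1=\operatorname{sgn}r$.

If the thresholds are of the same kind, take $(a_2,a_3,\theta_3)=(4,s_2^*,-1)$. Then $s_1=s_1^*+r$ and $s_2=s_2^*-r$. The pair $(H_1,H_2)$ is $(1_{r\ge0},1_{r\le0})$ or $(1_{r>0},1_{r<0})$. Hence $H_1-H_2=\operatorname{sgn}r$.

In both cases $s_1,s_2\in[-2,3]$ for all controls of stage 0, and

$$\Psi_i(\bar p,\theta,z)=R_i(\operatorname{sgn}(t_1-t_2),z).$$

By (5.8), the mixed controls used at this initial state form an $(\varepsilon+60\eta)$-equilibrium of the game of Lemma 1. This is impossible, since $61\eta<1/36$.

Finally, a change of each stage cost by at most $\varepsilon/12$ changes the gain from any deviation by at most $\varepsilon/2$. This proves the second assertion. Adding a small multiple of $|x|^2+|u^i|^2$ to $h_k^i$ makes the convexity strict. ∎

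## 6. A NECESSARY AND SUFFICIENT CONDITION FOR CLASSES OF LINEAR GAMES

For a linear game, let $\nu_k$ be the number of players $j$ with $B_k^j\ne0$. Stage $k$ is shared exactly when $\nu_k\ge2$. In Theorem 2 we had $(\nu_0,\nu_1)=(2,1)$. Among positive sequences, such a descent is the only obstruction.

**Theorem 3.** Fix $N$, $K$ and numbers $\nu_0,\dots,\nu_{K-2}\in\{1,\dots,N\}$. Consider all linear games with these numbers, of arbitrary dimensions. The following statements are equivalent.

(a) Every such game has a mixed feedback ε-equilibrium for every $\varepsilon>0$.

(b) Every such game with convex quadratic costs has a mixed feedback ε-equilibrium for every $\varepsilon>0$.

(c) There is no $k\le K-3$ with $\nu_k\ge2$ and $\nu_{k+1}=1$.

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* Suppose that $\nu_k\ge2$ and $\nu_{k+1}=1$. Place the game of Theorem 2 at the stages $k,k+1,k+2$. Carry its initial state unchanged through the earlier stages. Let all other costs be zero, including those of the players $3,\dots,N$.

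To obtain the prescribed numbers $\nu_l$, give the players additional controls in $[0,1]$ which enter no cost. At each stage $l\ne k+1$, write the sum of the additional controls of the players $1,\dots,\nu_l$ into an additional coordinate of the next state. The state at stage $k+2$ is still $Y$ alone, so Steps 1 and 2 of Section 5 are unchanged. Step 3 holds at each state separately, whatever the additional coordinate. Step 4 then gives the same contradiction.

*(c) implies (a).* There is $k_0\le K-1$ such that $\nu_k\le1$ for $k<k_0$ and $\nu_k\ge2$ for $k_0\le k\le K-2$. By uniform approximation we may assume that the costs are polynomials. All $X_k$ are polytopes. Fix $\delta>0$.

Apply the construction of Theorem 1 to the stages $k\ge k_0$, with initial set $X_{k_0}$. It gives $\varphi_k$ and $V_k$ satisfying (3.4) with $2\delta$. By (4.2), $V_{k_0}$ is assembled from finitely many uniformly continuous functions on Boolean combinations of balls. It is therefore within $\delta$ of a semialgebraic function with finitely many values. Replace $V_{k_0}$ by this function. Now (3.4) holds with $3\delta$ for $k\ge k_0$.

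Let $k<k_0$, and suppose that $V_{k+1}$ is semialgebraic with finitely many values. At most one player, say player 1, moves the state. The static game at $x$ has the costs

$$h_k^i(x,u)+V_{k+1}^i(A_kx+B_k^1u^1+e_k).\tag{6.1}$$

Partition bounded sets containing the control regions into finitely many small cubes, so that moving one player's control within a cube changes each $h_k^i$ by at most $\delta$. For a given $x$, partition each $U_k^i(x)$ by these cubes. Subdivide $U_k^1(x)$ further according to the value of $V_{k+1}$ in (6.1). Select one point in each nonempty piece.

The resulting finite game has a mixed equilibrium. It is a $\delta$-equilibrium of (6.1), because replacing a deviation by the representative of its piece leaves the second term unchanged. The number of selected points is bounded by a number $S$ independent of $x$.

Describe a mixed control by $S$ points and $S$ weights. By (D), the admissible $\delta$-equilibria of this form define a set-valued map of $x$ with semialgebraic graph. Its values are nonempty, so it has a semialgebraic, hence Borel, selection $\varphi_k$. The corresponding expected costs are bounded and semialgebraic. Round them to multiples of $\delta$ to obtain $V_k$. This function is semialgebraic with finitely many values, and (3.4) holds at stage $k$ with $2\delta$.

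Continuing down to stage 0 and applying Lemma 2, we obtain a feedback $6K\delta$-equilibrium. ∎

The last part of the proof also allows $\nu_k=0$ for $k<k_0$. This gives the following consequence.

**Corollary 1.** A linear game in the sense of Definition 5 has a mixed feedback ε-equilibrium for every $\varepsilon>0$ if its matrices $B_k^j$ do not depend on $k$, or if $K\le2$.

Thus three stages is the shortest horizon possible in Theorem 2.

## 7. ILLUSTRATIVE EXAMPLES

**Example 1.** The examples of [1] use the system $x_{k+1}=x_k+u_k^1+u_k^2$. Every stage is shared. Mixed feedback ε-equilibria therefore exist for every horizon, all continuous costs, and all state-dependent regions satisfying Assumption 1. Neither the costs nor the regions need be convex.

**Example 2.** In the game of Section 5, replace $Y=w_1-w_2$ by $Y=w_1-w_2+\beta p_1$. For every $\beta\ne0$ the stages 0 and 1 are shared, and feedback ε-equilibria exist for all $\varepsilon>0$. Nonexistence thus survives every small change of the costs, but disappears under an arbitrarily small change of the dynamics.

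**Example 3.** The costs in Section 5 contain products of different players' controls. The quadratic functionals (6.2) of [1] contain no such products. They consist of positive semidefinite tracking terms in the state and of terms $(u^j)^TR_k^{ij}u^j$, with $R_k^{ii}$ positive definite and the other $R_k^{ij}$ symmetric. With more stages, the counterexample can be put into this form.

Start from its strictly convex version and split each stage into two. The first half copies $(x,u)$ into the state. The second half applies $f_k$ to the copy and has idle controls in $[0,1]$. For large $\mu$ and $j\ne i$, the function $h_k^i+\mu|u^j|^2$ is strictly convex in all its variables. Up to a constant it is therefore a tracking term in the copied state. The compensating term $-\mu|u^j|^2$ is charged through $R^{ij}$.

Add a preliminary stage in which player 1 chooses a point of the box $X_0$, so that the initial state is a single given point. A feedback ε-equilibrium of the new game restricts to one of the original game. Finally, add a sufficiently small multiple of $|u^i|^2$ to the cost of player $i$ at every stage. The result is a two-player game of the form (6.1), (6.2) of [1], with linear state-dependent constraints, which has no mixed feedback ε-equilibrium for small ε.

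## 8. CONCLUDING REMARKS

For generic smooth dynamics, and under Assumption 1, backward induction can be carried out in mixed strategies to any accuracy. The players' own randomization does the work usually assigned to noise or to a public signal. When one player alone moves the state, he can search out its most favourable values. The jumps so created may leave an earlier stage without an approximate equilibrium, even in a linear game with convex quadratic costs.

The results have some limits. Theorem 1 gives neither exact nor pure equilibria, and its strategies may vary on a very fine scale. Theorem 2 concerns optimality at all reachable states, and does not exclude closed-loop equilibria that are optimal only from one initial state. Theorem 3 characterizes classes of games, so an individual game violating (c) may still have equilibria. We do not know whether a linear counterexample exists with control regions independent of the state.
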